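# A proximity theorem without subdeterminants for separable convex programs with random right-hand side and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successive piecewise linear approximation algorithm for separable convex programming rests on a proximity theorem: the optimum on a grid of mesh $s$ is within $O(n\Delta s)$ of a true optimum, where $\Delta$ is the largest subdeterminant of the constraint matrix. We show that $\Delta$ disappears when the feasible set is randomly translated, which changes only the right-hand side, and a random linear term is added to the objective. The matrix is arbitrary and is not perturbed. Suppose that the feasible set has width at most $D$ in each coordinate, that the slopes of each cost function vary by at most $L$, and that the coordinates of the translation and of the linear term are independent, with densities at most $1/\sigma$ and $1/\tau$. Put $\varphi=DL/(\sigma\tau)$. With probability $1-\delta$, the distance is $O\big(n^{3/2}\sqrt{\varphi\log(en/\delta)/\delta}\,\big)s$, simultaneously for all $s$ and all grids. When $\varphi$ is at least of order $\log(n/\delta)$, examples with suitably chosen grids match this bound up to a logarithmic factor. Neither source of randomness can be omitted.

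## 0. Introduction

The subject of this paper is the continuous problem

$$\min\Big\{\sum_{j=1}^n f_j(x_j)+c\cdot x \;\Big|\; Ax\ge b\Big\},$$

in which the $f_j$ are convex, not necessarily smooth or strictly convex, and the feasible set is bounded.

Hochbaum and Shanthikumar [13] solve this problem through a sequence of linear programs, obtained by interpolating the $f_j$ on finer and finer grids. For an integer matrix with subdeterminants at most $\Delta$ in absolute value, they prove that a solution on the grid of mesh $s$ is within $O(n\Delta s)$ of an optimum. Each linear program therefore needs $O(n\Delta)$ segments per variable, a number that is in general exponential in the size of the input.

Hochbaum and Seshadri [12] implemented the method with eight segments. In their random instances, $b$ was the product of $A$ with a random point, and the linear cost coefficients were random as well. On these instances, no solution ever reached the artificial boundary of its box. They read this as a gap between average and worst-case behavior, but their convergence proof does not address it. Does the proximity of a typical instance depend on $\Delta$ at all?

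We prove that it has a polynomial bound in which $\Delta$ does not appear. A random translation of the feasible set and a random linear cost suffice, *for every constraint matrix*. In expectation, and for each coordinate, the factor $n\Delta$ is replaced by $O(n\sqrt\varphi)$, where $\varphi$ compares the width of the feasible set and the variation of the slopes with the amount of randomness. For all coordinates together, and for $\varphi$ not too small, we determine the worst possible order in $n$, $\varphi$ and the failure probability up to a logarithmic factor. The bound holds for all grids at once, including grids that depend on earlier iterations. It also holds for curved convex feasible sets, for which $\Delta$ has no meaning.

The difficulty is to obtain a bound that is *linear* in $s$, since this is what keeps the number of segments bounded as the boxes shrink. A random linear cost gives quadratic growth at the optimum. However, interpolating a nonsmooth function changes it by an amount of order $s$, so this argument gives only a distance of order $\sqrt s$. We use instead the optimal value as a function of the translation and the cost. It is convex in the first and concave in the second, and its mixed derivatives are the sensitivities of the solution. In any plane spanned by one coordinate of each kind, the square of the mixed derivative is at most the Jacobian of a monotone map with bounded image. Its integral is thus at most an area, whatever the matrix.

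The worst-case theory goes back to Cook et al. [6]. Its refinements replace $\Delta$ by circuit imbalances, which can also be exponential [9]. The bounds for random integer programs in [4] retain a determinant. Chubanov [5] gives a polynomial method for arbitrary matrices, with accuracy measured in the objective value. Smoothed analysis [16] gives polynomial bounds on condition numbers of linear programs when the matrix is perturbed too [8], which does not preserve sparsity or integrality. Perturbations that leave the matrix alone are used for the simplex method in [2, 14], and for stability over 0/1 polytopes in [10]. Our bounded-density model follows [3].

It is known that generic perturbations of costs and right-hand sides make optimal solutions well behaved [7, 17], and that monotone maps are differentiable almost everywhere [15]. These results are qualitative, and give no polynomial modulus. Bounding a Jacobian by the volume of an image is Alexandrov's classical device; see [1] for monotone maps. We know of no earlier proximity bound for general separable convex costs that is linear in $s$, polynomial in $n$, and independent of an unperturbed matrix.

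Section 1 fixes the notation and states the results. In section 2, we pass from grids to the value function. Section 3 contains the area estimates and the proof of the upper bounds. Section 4 describes the resulting algorithm and treats two concrete random models, one of them that of [12]. Lower bounds are in section 5, and section 6 concludes.

## 1. The approximation scheme and the main results

Let $F(x)=\sum_j f_j(x_j)$. We write the problem as

$$\text{(RP)}\qquad \text{minimize } F(x)+c\cdot x\quad\text{subject to } x\in K+u .$$

When $K=\{x\mid Ax\ge b_0\}$, the constraint is $Ax\ge b_0+Au$. The set $K$ and the functions $f_j$ are fixed before $u$ and $c$ are drawn. We assume the following, with $D,L,\sigma,\tau>0$.

**(A1)** $K$ is a nonempty compact convex set whose projection on each axis has length at most $D$.

**(A2)** Each $f_j:\mathbb R\to\mathbb R$ is convex, and its subgradients lie in an interval of length at most $L$.

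**(A3)** The $2n$ coordinates of $u$ and $c$ are independent. Each $u_j$ has a density bounded by $1/\sigma$, and each $c_j$ has a density bounded by $1/\tau$.

Put $\varphi=DL/(\sigma\tau)$. The letter $C$ denotes positive absolute constants, whose value may change from line to line.

A *grid of mesh at most $s$* is a discrete subset of $\mathbb R$, unbounded in both directions, whose consecutive points are at most $s$ apart. Choose such a grid for each variable, and let $g_j$ be the piecewise linear interpolant of $f_j$ on it. The approximating problem is

$$\text{(LP-}s)\qquad \text{minimize } \sum_j g_j(x_j)+c\cdot x\quad\text{subject to } x\in K+u .$$

For polyhedral $K$, it is a linear program with one copy of column $j$ for each segment of $g_j$ [12]. Define

$$\rho_i=\sup\frac{|z_i-x_i^*|}{s},\qquad \rho=\max_i\rho_i .$$

The supremum is over all $s>0$, all choices of grids, all optimal solutions $z$ of (LP-$s$), and all optimal solutions $x^*$ of (RP). Our upper bounds on these quantities are proved for measurable majorants.

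THEOREM 1.1

Under (A1)–(A3), problem (RP) almost surely has a unique optimal solution, and $\mathbb E\rho_i\le Cn\sqrt\varphi$ for each $i$. For $0<\delta<1$, with probability at least $1-\delta$,

$$\rho\le C\,n^{3/2}\sqrt{\frac{\varphi\log(en/\delta)}{\delta}}. \tag{1.2}$$

In particular, $\mathbb E\rho\le Cn^{3/2}\sqrt{\varphi\log(en)}$.

This follows from a sensitivity theorem. Substitute $x=v+u$, drop the constant $c\cdot u$, and let

$$W(u,c)=\min_{v\in K}\{F(v+u)+c\cdot v\}. \tag{1.3}$$

We call a minimizer in (1.3) *optimal for $(u,c)$*.

THEOREM 1.4

Under (A1)–(A3), there are nonnegative random variables $\Gamma_{ij}$ satisfying

$$\mathbb P\big(\Gamma_{ij}>t\sqrt\varphi\,\big)\le \frac{C\log t}{t^2},\qquad t\ge2, \tag{1.5}$$

such that the following holds almost surely. There is a unique $v$ optimal for $(u,c)$, and for every $\xi\in\mathbb R^n$, every $v'$ optimal for $(u+\xi,c)$, and every $i$,

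$$|v_i'-v_i|\le\sum_{j=1}^n\Gamma_{ij}|\xi_j| .$$

The $\Gamma_{ij}$ play the part that subdeterminants play in the worst-case theory. The next theorem shows that (1.2) is nearly optimal.

THEOREM 1.6

Let $n=3N$ with $N$ a power of 2, let $0<\delta\le1/4$, and let $\varphi\ge C\log(n/\delta)$. There is an instance satisfying (A1)–(A3) with this value of $\varphi$, in which $K$ is a polytope and the $f_j$ are piecewise linear, such that with probability at least $\delta$,

$$\rho\ge \frac1C\, n^{3/2}\sqrt{\frac{\varphi}{\delta\log(n/\delta)}} .$$

## 2. The Lagrangian relaxation point and the value function

Lemma 3.3 of [12] places the minimizer of the Lagrangian within one grid step of the linear programming solution. We use that observation in the following form.

LEMMA 2.1

If $z$ is optimal for (LP-$s$), then $z-u$ is optimal for $(u+\xi,c)$, for some $\xi$ with $\|\xi\|_\infty\le s$.

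*Proof*

Put $v'=z-u$. Since the $g_j$ are finite and convex, there are $y_j\in\partial g_j(z_j)$ such that $v'$ minimizes $(y+c)\cdot v$ over $K$.

By the mean value theorem, the slope of a segment of $g_j$ is a subgradient of $f_j$ at some point of that segment. The number $y_j$ is either the slope of a segment containing $z_j$, or lies between the slopes of the two segments that meet at $z_j$. The image of an interval under $\partial f_j$ is an interval. Hence $y_j\in\partial f_j(\bar x_j)$ for some $\bar x_j$ with $|\bar x_j-z_j|\le s$.

For $\xi=\bar x-z$, we obtain $y\in\partial F(v'+u+\xi)$. This proves the optimality of $v'$. □

The function $W$ is convex in $u$, being a partial minimum of a jointly convex function. It is concave in $c$, being a minimum of affine functions. By (A2), its slopes in $u_j$ lie in a fixed closed interval of length at most $L$. By (A1), its slopes in $c_i$ lie in a fixed closed interval of length at most $D$. In particular, $W$ is Lipschitz, and hence differentiable almost everywhere.

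Call $(u,c)$ *regular* if $W$ is differentiable at $(u,c+he_i)$ for every $i$ and every rational $h$. Almost every point is regular. Every optimal $v$ is a supergradient of $W(u,\cdot)$, so at a regular point the optimal $v$ is unique and equals $\nabla_cW(u,c)$. Write $y(u,c)=\nabla_uW(u,c)$, and set

$$\psi_i(h)=W(u,c)+hv_i-W(u,c+he_i),$$

$$\chi_j(a)=W(u+ae_j,c)-W(u,c)-a\,y_j(u,c).$$

These functions are convex and nonnegative, and vanish at $0$ together with their derivatives. We associate two quantities with each pair $(i,j)$:

$$\gamma_{ij}=\sup_{h\in\mathbb Q\setminus\{0\}}\frac{|y_j(u,c+he_i)-y_j(u,c)|}{|h|},\qquad
\kappa_{ij}=\sup_{a,h\ne0}\frac{\min\{\psi_i(h),\chi_j(a)\}}{|a|\,|h|}. \tag{2.2}$$

Each depends only on the behavior of $W$ in the plane of $u_j$ and $c_i$. Together, they control perturbations in every direction.

LEMMA 2.3

Let $(u,c)$ be regular, with all the quantities (2.2) finite. If $v'$ is optimal for $(u+\xi,c)$, then

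$$|v_i'-v_i|\le3\sum_j(\gamma_{ij}+\kappa_{ij})|\xi_j| .$$

*Proof*

Write $y=y(u,c)$ and $B=W(u+\xi,c)-W(u,c)-y\cdot\xi$. For rational $h$, the feasibility of $v'$ and the convexity of $W$ in $u$ give

$$W(u+\xi,c)+hv_i'\ \ge\ W(u+\xi,c+he_i)\ \ge\ W(u,c+he_i)+y(u,c+he_i)\cdot\xi .$$

Rearranging, we obtain

$$h(v_i-v_i')\le\psi_i(h)+|h|\sum_j\gamma_{ij}|\xi_j|+B. \tag{2.4}$$

By continuity, this holds for all real $h$.

Let $d=|v_i-v_i'|$. We may assume that $d>3\sum_j\kappa_{ij}|\xi_j|$, since otherwise there is nothing to prove. Consider values of $h$ having the sign of $v_i-v_i'$. The ratio $\psi_i(h)/|h|$ tends to $0$ with $h$. Inserting $v'$ in the definition of $W(u,c+he_i)$ shows that $\psi_i(h)\ge|h|d-\text{const}$. We can therefore fix such an $h\neq 0$ with

$$\psi_i(h)=|h|d/3=:E .$$

Choose positive numbers $\mu_j$ with sum $1$ and with $\mu_j>3\kappa_{ij}|\xi_j|/d$. Put $a_j=\xi_j/\mu_j$. If $a_j\ne0$, then

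$$\min\{\psi_i(h),\chi_j(a_j)\}\le\kappa_{ij}|a_j||h|<E=\psi_i(h),$$

so $\chi_j(a_j)<E$. The last inequality also holds if $a_j=0$. Since $\xi=\sum_j\mu_ja_je_j$, convexity yields $B\le\sum_j\mu_j\chi_j(a_j)\le E$.

Now (2.4) gives $3E\le 2E+|h|\sum_j\gamma_{ij}|\xi_j|$, that is, $d\le3\sum_j\gamma_{ij}|\xi_j|$. □

## 3. A proof of the proximity theorem

Call a function $w(a,b)$ on $\mathbb R^2$ *admissible* if it is convex in $a$ and concave in $b$, and its slopes in $a$ and in $b$ lie in fixed closed intervals $I$ and $J$, of lengths at most $L$ and $D$. Fixing all the arguments of $W$ except $u_j$ and $c_i$ gives an admissible function.

We use two forms of the Hardy–Littlewood maximal theorem on the line [11]:

* Each of the two one-sided maximal operators has norm at most $2$ on $L^2(\mathbb R)$.
* For a finite measure $\nu$, the union of the open intervals $H$ with $\nu(H)>\lambda|H|$ has length at most $2\nu(\mathbb R)/\lambda$.

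LEMMA 3.1

If $w$ is smooth and admissible, then $\iint w_{ab}^2\,da\,db\le LD$.

*Proof*

For $\mu>0$, consider the map $G(a,b)=(w_a+\mu a,\,-w_b+\mu b)$. The symmetric part of its Jacobian matrix is $\operatorname{diag}(w_{aa}+\mu,\ \mu-w_{bb})$, which is positive definite. Hence $G$ is injective. Its Jacobian determinant is

$$(w_{aa}+\mu)(\mu-w_{bb})+w_{ab}^2>w_{ab}^2 .$$

The image of $[-R,R]^2$ lies in a rectangle with sides $L+2\mu R$ and $D+2\mu R$. By the change of variables formula, the integral of $w_{ab}^2$ over this square is at most the area of that rectangle. Let $\mu\to0$, and then $R\to\infty$. □

LEMMA 3.2

$\mathbb E\gamma_{ij}^2\le8\varphi$.

*Proof*

Let $W^k$ be the convolutions of $W$ with a sequence of standard mollifiers. They have the same convexity properties and slope bounds as $W$, and $\nabla W^k\to\nabla W$ almost everywhere. Define $\gamma_{ij}^k$ from $W^k$ as in (2.2).

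Fix all the arguments except $a=u_j$ and $b=c_i$, obtaining a smooth admissible function $w$. Then $\gamma_{ij}^k$ is at most the larger of the two one-sided maximal functions of $|w_{ab}(a,\cdot)|$. By lemma 3.1, the integral of $(\gamma_{ij}^k)^2$ over the plane is at most $8LD$. The conditional density of $(u_j,c_i)$ is at most $1/(\sigma\tau)$, so $\mathbb E(\gamma_{ij}^k)^2\le8\varphi$.

Only countably many $h$ occur in (2.2). Thus $\gamma_{ij}\le\liminf_k\gamma_{ij}^k$ almost everywhere, and Fatou's lemma applies. □

The bound on $\kappa_{ij}$ comes from a second area estimate. At a point where an admissible $w$ is differentiable, define $\psi$ and $\chi$ as in section 2.

LEMMA 3.3

Let $w$ be admissible and let $t,\omega>0$. Let $Z$ be the set of points of differentiability at which there are $a,h\ne0$ with

$$\min\{\psi(h),\chi(a)\}>t|a||h|,\qquad \omega\le|a|/|h|<2\omega .$$

Then $Z$ has area at most $CLD/t^2$.

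*Proof*

Take a point of $Z$. Move it to the origin, subtract the tangent plane from $w$, and reflect the axes so that $a,h>0$. Then $w(\cdot,0)=\chi$ and $w(0,\cdot)=-\psi$. Put $E=tah$, and define the rectangles

$$\mathcal R=[-6a,6a]\times[-6h,6h],$$

$$\mathcal T=\{(\theta_1E/a,\,-\theta_2E/h)\mid \tfrac14\le\theta_1,\theta_2\le\tfrac12\}.$$

Their areas satisfy $|\mathcal T|=t^2|\mathcal R|/2304$.

Fix $(Y,X)\in\mathcal T$. Let $(a',b')$ be a saddle point of the function $(\alpha,\beta)\mapsto w(\alpha,\beta)-Y\alpha-X\beta$, either over the plane or over a rectangle containing the origin. Comparing it with $(a',0)$ and $(0,b')$ gives $\chi(a')+\psi(b')\le Ya'-Xb'$, or

$$\Big(\frac{\chi(a')}E-\theta_1\frac{a'}a\Big)+\Big(\frac{\psi(b')}E-\theta_2\frac{b'}h\Big)\le0 .$$

We have $\chi\ge0$ everywhere, and by convexity $\chi(a')\ge Ea'/a$ for $a'\ge a$. Checking the cases $a'\le0$, $0\le a'\le a$ and $a'\ge a$ shows that the first bracket is at least $(|a'|/a-3)/4$. Likewise, the second is at least $(|b'|/h-3)/4$. Therefore $(a',b')\in\mathcal R$.

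By the minimax theorem, a saddle point exists over $[-7a,7a]\times[-7h,7h]$. It lies in the interior of that rectangle, so by convexity and concavity it is a saddle point over the plane. Thus every pair in $\mathcal T$ has a saddle point over the plane, and all its saddle points lie in $\mathcal R$.

Now undo the normalization. The existence of saddle points shows that $\mathcal T\subseteq I\times J$. Their location shows that disjoint rectangles $\mathcal R$ have disjoint rectangles $\mathcal T$. Any disjoint family of the $\mathcal R$ consequently has total area at most $2304\,LD/t^2$.

Cover a compact subset of $Z$ by the interiors of finitely many of the $\mathcal R$. Select a disjoint subfamily greedily, in order of decreasing $h$. Since the aspect ratios differ by a factor less than 2, the fivefold dilates of the selected rectangles cover all the others. The compact subset thus has area at most $25\cdot2304\,LD/t^2$. The set $Z$ is measurable, since $a$ and $|a|/|h|$ may be restricted to countable dense sets of their allowed values, and the lemma follows. □

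LEMMA 3.4

For $t\ge2$, $\ \mathbb P(\kappa_{ij}>t\sqrt\varphi)\le C(\log t)/t^2$.

*Proof*

Let $\alpha=\sup_{h\ne0}\psi_i(h)/h^2$ and $\beta=\sup_{a\ne0}\chi_j(a)/a^2$. With the other arguments fixed, the second derivative of $-W$ in $c_i$ is a measure $\nu$ of mass at most $D$. The value $\psi_i(h)$ is at most $|h|$ times the $\nu$-measure of the closed interval between $c_i$ and $c_i+h$. The maximal theorem therefore gives $\mathbb P(\alpha>t^2D/\tau)\le2/t^2$. In the same way, $\mathbb P(\beta>t^2L/\sigma)\le2/t^2$.

Suppose that neither event occurs and that $\kappa_{ij}>t\sqrt\varphi$. For some $a,h\neq0$,

$$t\sqrt\varphi\,|a||h|<\min\{\psi_i(h),\chi_j(a)\}\le\min\{t^2Dh^2/\tau,\ t^2La^2/\sigma\}.$$

It follows that

$$\frac{\sigma\sqrt\varphi}{tL}<\frac{|a|}{|h|}<\frac{tD}{\tau\sqrt\varphi}.$$

The ratio of these two bounds is $t^2$, so $O(\log t)$ fixed intervals $[\omega,2\omega)$ cover the range. Apply lemma 3.3 to each, with $t\sqrt\varphi$ in place of $t$, conditionally on all coordinates other than $u_j$ and $c_i$. Each interval contributes a probability of at most $CLD/(\sigma\tau t^2\varphi)=C/t^2$. □

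*Proof of theorem 1.4*

Take $\Gamma_{ij}=3(\gamma_{ij}+\kappa_{ij})$. Lemmas 3.2 and 3.4 give (1.5), and lemma 2.3 gives the inequality. □

*Proof of theorem 1.1*

By lemma 2.1 and theorem 1.4, almost surely $\rho_i\le\Sigma_i:=\sum_j\Gamma_{ij}$.

Let $\mathcal E$ be an event of probability $p>0$, and put $t_0=2\sqrt{\log(e/p)/p}$. From (1.5),

$$\mathbb E[\Gamma_{ij}\mathbf 1_{\mathcal E}]\le\sqrt\varphi\Big(t_0p+\int_{t_0}^\infty\frac{C\log t}{t^2}\,dt\Big)\le C\sqrt{\varphi\,p\log(e/p)} .$$

The case $p=1$ gives $\mathbb E\Sigma_i\le Cn\sqrt\varphi$.

For $\mathcal E=\{\Sigma_i>T\}$, summing over $j$ gives $Tp\le Cn\sqrt{\varphi p\log(e/p)}$. If $p>\delta/n$, this implies $T\le Cn^{3/2}\sqrt{\varphi\log(en/\delta)/\delta}$. For any larger $T$ we thus have $\mathbb P(\Sigma_i>T)\le\delta/n$, and a union bound over $i$ proves (1.2). Integrating (1.2) over $\delta$ bounds $\mathbb E\rho$. □

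## 4. A description of the algorithm and two random models

Theorem 1.1 can be substituted for the worst-case proximity theorem in the scheme of [13]. Let $K$ be a polytope, let $0<\varepsilon<D$, and let $N$ be the right-hand side of (1.2), rounded up.

ALGORITHM

**Step 0:** Set $s=D/N$. Let the current box be a cube of side $D$ containing $K+u$.

**Step 1:** Using the grid $s\mathbb Z$ for every variable, find an optimal solution $z$ of (LP-$s$) restricted to the current box.

**Step 2:** If $Ns\le\varepsilon$, output $z$. Otherwise, halve $s$, replace the box by $\{x\mid\|x-z\|_\infty\le3Ns\}$, and go to step 1.

COROLLARY 4.1

Under (A1)–(A3), the algorithm solves $1+\lceil\log_2(D/\varepsilon)\rceil$ linear programs, each with at most $6N+1$ segments per variable. With probability at least $1-\delta$, its output satisfies $\|z-x^*\|_\infty\le\varepsilon$.

*Proof*

The counts are immediate. Suppose that $\rho\le N$. We claim that each $z$ is optimal for the unrestricted (LP-$s$). This is clear at the first iteration. At a later one, the previous solution is within $2Ns$ of $x^*$, and every unrestricted optimum is within $Ns$ of $x^*$. The box therefore contains the unrestricted optima, which proves the claim. At termination, $\|z-x^*\|_\infty\le Ns\le\varepsilon$. □

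Translations also account for independent Gaussian noise in the right-hand side.

COROLLARY 4.2

Let $A$ be a real matrix for which the polyhedra $P(b)=\{x\mid Ax\ge b\}$ are bounded, and assume (A2). Let $b$ and $c$ be independent Gaussian vectors with arbitrary means and covariance matrices $\nu^2I$ and $\tau^2I$. Let $D(b)$ be the largest coordinate width of $P(b)$. With probability at least $1-\delta$, either $P(b)$ is empty or (1.2) holds with

$$\varphi=\frac{D(b)\,L\,\|A\|_2}{\nu\tau}.$$

*Proof*

Write $b=b'+Au$, where $b'$ and $u$ are independent Gaussian vectors with covariance matrices $\nu^2(I-AA^{\mathrm T}/\|A\|_2^2)$ and $\nu^2I/\|A\|_2^2$. Then $P(b)=P(b')+u$ and $D(b)=D(b')$. Condition on $b'$, and apply theorem 1.1 with $K=P(b')$ and $\sigma=\nu/\|A\|_2$. If $D(b')=0$, then $\rho=0$. □

In the generator of [12], the bounds on the variables do not move with the right-hand side. The next corollary covers that model, after conditioning on the matrix and on the cost coefficients of degree two and higher.

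COROLLARY 4.3

Let $A$ be any real matrix, and consider

$$\min\{F(x)+c\cdot x\mid Ax\ge Au,\ x\in[0,D]^n\},$$

where any of the rows may be equations. Suppose that each $f_j$ is convex and $L$-Lipschitz on $[0,D]$, that (A3) holds, and that $u_j\in[0,D]$ and $|c_j|\le L$. Define $\rho$ using grids that contain $0$ and $D$. With probability at least $1-\delta$,

$$\rho\le \frac{C\,n^{5/2}}{\delta}\cdot\frac D\sigma\sqrt{\frac{L\log(en/\delta)}{\tau}} .$$

*Proof*

Put $d=\delta\sigma/(4n)$ and $\Lambda=5nLD/d$. With probability at least $1-\delta/2$, we have $u\in[d,D-d]^n$. Extend each $f_j$ linearly, with slope $-\Lambda$ to the left of $0$ and slope $\Lambda$ to the right of $D$. Let $K=\{v\mid Av\ge0,\ \|v\|_\infty\le D\}$, with the same rows taken as equations. The original feasible set is $(K+u)\cap[0,D]^n$.

We show that, for $u\in[d,D-d]^n$, minimizing over $K+u$ gives the same optimal solutions. Let $x\in K+u$ be at $\ell_\infty$-distance $r>0$ from the cube, and let $\tilde x$ be its coordinatewise projection onto the cube. The objective at $x$ exceeds that at $\tilde x$ by at least $(\Lambda-L)r$.

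The point $x^\circ=x+\frac r{r+d}(u-x)$ belongs to both $K+u$ and the cube, and $\|x^\circ-\tilde x\|_\infty\le rD/d+r\le 2rD/d$. The objective at $x^\circ$ thus exceeds that at $\tilde x$ by at most $4nLrD/d$, which is less than $(\Lambda-L)r$. So $x$ is not optimal.

The same argument applies to the interpolants. It remains to apply theorem 1.1 to the extended problem, with failure probability $\delta/2$ and

$$\varphi=\frac{2D\cdot2\Lambda}{\sigma\tau}=\frac{80\,n^2LD^2}{\delta\sigma^2\tau}.\qquad\square$$

## 5. Lower bounds

All the examples use one way of moving a kink. Interpolate $R|t|$ on a grid of mesh $s=8a$ in which $-7a$ and $a$ are consecutive points. The interpolant has slopes $-R$, $-3R/4$ and $R$, so its subdifferential at $a$ contains $[-3R/4,3R/4]$. We say that this grid *moves the kink to $a$*. The reflected grid moves it to $-a$. For the other variables, we use grids of mesh at most $s$ that contain all breakpoints, so that interpolation changes nothing.

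### 5.1. BOTH PERTURBATIONS ARE NEEDED

PROPOSITION 5.1

For every integer $N\ge3$, there are two instances with $n=3$, $D=2$ and $L=16$, in which $K$ is a polytope and $\rho\ge N/12$ almost surely. In the first, $c=0$ and $u$ is uniform on $[-1,0]^3$. In the second, $u=0$ and $c$ is uniform on $[-1,1]^3$.

*Proof*

In both instances, $f_1(t)=8|t|$ and $f_3=0$.

For the first, let $f_2(t)=t$, and let $K$ be the convex hull of the points $(k/N,\,k^2/N^2,\,(-1)^k)$, $k=0,\dots,N$. For given $v_1\in[0,1]$, the least $v_2$ is attained only on the polygonal line through these points. Along that line, $v_2$ has slopes in $[0,2]$ and $v_3$ has slopes $\pm2N$, as functions of $v_1$. The optimum has $v_1=-u_1$. Moving the kink to a sufficiently small $a>0$ increases $v_1$ by $a$, and changes $v_3$ by $2Na=Ns/4$.

For the second, let $f_2=0$ and $a=2/N^2$. Let $P$ be a regular $N$-gon inscribed in the unit circle, and let $P'$ be its rotation by $\pi/N$. Let $K$ be the convex hull of $\{0\}\times P$ and $\{a\}\times P'$. The minima of $c_2v_2+c_3v_3$ over $P$ and $P'$ differ by at most $\sqrt2\,(1-\cos(\pi/N))<7/N^2$.

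On $K$, the objective is linear, with coefficient at least $7$ on $v_1$. The optimum is therefore a vertex of $\{0\}\times P$. After the kink is moved to $a$, that coefficient is at most $-5$, and the optimum is a vertex of $\{a\}\times P'$. The $\ell_\infty$-distance between these vertices is at least $\sqrt2/N$, while $s=16/N^2$. □

### 5.2. THE ORDER OF THE BOUND

*Proof of theorem 1.6*

Let $u$ and $c$ be uniform on $[-\frac12,\frac12]^n$, so that $\sigma=\tau=1$. For a sufficiently large absolute constant $C_1$, put

$$R=\frac{\sqrt\varphi}2,\qquad \lambda=\frac{R}{C_1\sqrt{\log(n/\delta)}},\qquad \eta=\frac{2\sqrt\delta}{\lambda N}.$$

The hypothesis on $\varphi$ allows us to assume $\lambda\ge1$. Let $U$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, obtained from a Hadamard matrix. Split $v$ into three blocks $(p,r,q)$ of length $N$, and mark the blocks of $u$ and $c$ by superscripts. With $S=\sum_iq_i$, define

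$$K=\{v\mid r=Up+\eta S\mathbf 1,\ \|v\|_\infty\le R\}.$$

Let $g$ be the interpolant of $t^2/2$ on the grid $\epsilon\mathbb Z$, where $\epsilon>0$ will be small. The cost functions for the three blocks are $R|t|$, $\lambda g(t)$ and $g(t)/\lambda$. The last two are truncated: they are continued linearly once their slopes reach $\pm R$. Then (A1) and (A2) hold with $D=L=2R$, and $DL=\varphi$.

*(i) An auxiliary problem.* Ignore the bounds $\|v\|_\infty\le R$ and the truncation, and hold $p$ fixed, at first at $p=-u^p$. What remains is to minimize $\Phi(S)+\Psi(S)$, where

$$\Phi(S)=\min\Big\{\sum_i\big[g(q_i+u_i^q)/\lambda+c_i^qq_i\big]\ \Big|\ \sum_iq_i=S\Big\},$$

$$\Psi(S)=\sum_k\big[\lambda g(r_k+u_k^r)+c_k^rr_k\big],\qquad r_k=(Up)_k+\eta S .$$

Both functions are convex and piecewise linear. Their slopes belong to countable sets that depend on $c$ but not on $u$ or $p$. For almost every $c$, exactly one $q_i$ varies along each piece of $\Phi$, and no piece of $\Phi+\Psi$ has slope zero. The minimizer $S$ is then unique, lies at a breakpoint, and is a continuous piecewise linear function of $(u,p)$.

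Almost surely, the breakpoints of $\Phi$ and of the $N$ terms of $\Psi$ are all distinct. Say that the solution is *pinned at $k$* if it lies at a breakpoint of term $k$. In that case, $r_k+u_k^r$ stays constant under small changes of $p$ and $u^r$, and the resulting change of $S$ is borne by a single $q_i$. If the solution is not pinned, $S$ stays constant under such changes. Hence $\sum_k\partial S/\partial u_k^r$ equals $-1/\eta$ in the pinned case and $0$ otherwise. Integrating gives

$$\mathbb P(\text{pinned})=-\eta\sum_k\mathbb E\Big[S\big|_{u_k^r=1/2}-S\big|_{u_k^r=-1/2}\Big]. \tag{5.2}$$

*(ii) The limit $\epsilon\to0$.* The optimality conditions provide multipliers $\pi_k\in\lambda\,\partial g(r_k+u_k^r)+c_k^r$ with

$$0\in\partial g(q_i+u_i^q)/\lambda+c_i^q+\eta\sum_k\pi_k\quad\text{for all } i.$$

We have $|g(t)-t^2/2|\le\epsilon^2/8$ and $\partial g(t)\subseteq[t-\epsilon/2,t+\epsilon/2]$. By strong convexity, $(q,r,\pi)$ converges, uniformly in $(u,c,p)$, to the solution $(q^0,r^0,\pi^0)$ for the quadratic $t^2/2$. With $M=\eta\mathbf 1\mathbf 1^{\mathrm T}$, this solution is

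$$q^0=-(\lambda^{-1}I+\lambda M^2)^{-1}\big[u^q/\lambda+c^q+M(\lambda Up+\lambda u^r+c^r)\big],$$

$$r^0=Up+Mq^0,\qquad \pi^0=\lambda(r^0+u^r)+c^r .$$

Put $\theta=\lambda\eta N=2\sqrt\delta\le1$. The derivative of $\sum_iq_i^0$ with respect to $u_k^r$ is $-\lambda\theta/(1+\theta^2)$. By (5.2),

$$\mathbb P(\text{pinned})\to\frac{\theta^2}{1+\theta^2}\ge2\delta .$$

*(iii) Return to the instance.* We have $\|M\|_2\le1/\lambda$. For $p=-u^p$, the vectors $q^0$, $r^0$, $\pi^0$ and $U^{\mathrm T}\pi^0$ are therefore linear functions of $(u,c)$ with operator norm $O(\lambda)$. By Hoeffding's inequality and the choice of $C_1$, all their coordinates are at most $R/4$ in absolute value with probability at least $1-\delta/2$. Fix $\epsilon$ small enough. Then, with probability at least $\delta$, the solution is pinned at some $k$, and the coordinates of $q$, $r$, $\pi$ and $U^{\mathrm T}\pi$ are less than $R/3$ in absolute value, for $p=-u^p$ and for all $p$ sufficiently close to it.

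On this event, the bounds and the truncation are inactive, and $\|c^p+U^{\mathrm T}\pi\|_\infty\le R/2$. The auxiliary solution with $p=-u^p$ thus satisfies the optimality conditions of (RP).

Now move the kink of the cost of $p_j$ to $a\operatorname{sign}(U_{kj})$, for every $j$ and for a sufficiently small $a>0$. By the same conditions, the auxiliary solution with $p_j=-u_j^p+a\operatorname{sign}(U_{kj})$ is optimal for (LP-$s$), where $s=8a$. This change increases $(Up)_k$ by $a\sqrt N$. Since the solution is pinned at $k$, a single $q_i$ changes by $a\sqrt N/\eta$. Consequently,

$$\rho\ge\frac{\sqrt N}{8\eta}=\frac{\lambda N^{3/2}}{16\sqrt\delta},$$

which is the required bound. □

## 6. Concluding remarks

Large subdeterminants can make the solution of a separable convex program very sensitive to its grid, but only for a small set of translations and costs. The size of that set is bounded in terms of the ranges of the variables and of the slopes, with no other reference to the constraints. For such random data, the scheme of [13] needs a number of segments polynomial in $n$, $\varphi$ and $1/\delta$, for every matrix.

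The proof of theorem 1.4 does not use separability. It applies to any convex $F$ whose slopes in each coordinate lie in an interval of length $L$. Separability enters only through lemma 2.1.

The results concern continuous variables, and the optimum of the random instance itself. They do not explain why as few as eight segments sufficed in [12]. Theorem 1.6 shows that no constant bound can hold for all matrices, convex costs and grids, so such an explanation must use further features of those experiments. The grids in that theorem are chosen after the data are drawn. We leave open the exact order of the proximity for a uniform grid fixed in advance, and the best exponent of $n$ in corollary 4.3.
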